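# The Exemplar Threshold for Guided Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Exemplar guided active learning uses a known example of a rare class to look for others in an unlabeled pool. We ask how many exemplars are needed before the cost of this search stops depending on the frequency $\gamma$ of the class. We assume only that the class belongs to a family of VC dimension $d$ and that the exemplars are random members of it. For classes with sufficiently many members, the worst-case number of labels needed to find one more member is $\Theta(1/\gamma)$ with fewer than $d$ exemplars, $\Theta(1/\sqrt\gamma)$ with exactly $d\ge2$, and one with more than $d$. We also determine the exact minimax failure probability under a bounded labeling budget. With $d$ exemplars it converges to the Turán density of the complete $d$-uniform hypergraph on $d+1$ vertices. For linear classifiers in $\mathbb R^D$ the threshold lies between about $D/3$ and $D/2$, and a linear program attains the upper bound.

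## 1 Introduction

Suppose we want sentences in which "crane" means the bird, from a corpus in which it nearly always means the machine. If a fraction $\gamma$ of the sentences use the rare sense, random labeling finds one after about $1/\gamma$ attempts. The EGAL algorithm of Hartford et al. (2020) tries to avoid this cost. It embeds one dictionary sentence for the sense, called an *exemplar*, and labels corpus sentences near it. The search ends when the sense is found, or when a confidence bound shows that it is too rare to matter.

This helped for about two thirds of the words that they tested. Their theory bounds the cost of ruling out rare senses, but it does not say when exemplars make a sense cheaper to find. One could assume that senses form tight clusters. However, the classifier trained afterwards needs only that each sense belongs to its hypothesis family, and even a linearly separable sense can be surrounded by other senses. We therefore ask: **how many exemplars make this weaker assumption sufficient for a search whose cost is independent of $\gamma$?**

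Our approach replaces distance by inference from the hypothesis family. A family of VC dimension $d$ omits some labeling of any $d+1$ points. Among members of the class, an omitted labeling says that if certain points are positive, then so is one of a few others. Our algorithms use these implications to choose labels. Our lower bounds use secret sharing to build pools with as few useful implications as possible. For a small fixed failure probability and a sufficiently large class, the outcome is as follows.

| Exemplars | Worst-case labels to find a new member |
|---|---|
| fewer than $d$ | $\Theta(1/\gamma)$, as with no exemplars |
| exactly $d\ge 2$ | $\Theta(1/\sqrt\gamma)$ |
| more than $d$ | $1$ |

This trichotomy is our first contribution. The second is an exact formula for the minimax failure probability under a bounded budget. It shows, for example, that the limiting success probability with three exemplars in VC dimension three equals $4/9$ if and only if Turán's tetrahedron conjecture holds. We also obtain a stopping rule that spends no labels on absent senses, and an efficient search for linear classifiers.

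## 2 Related Work

**Searching for rare classes.** Attenberg and Provost (2010) proposed asking annotators to search for rare examples. Labels alone can require $\Omega(1/\gamma)$ queries even for intervals (Dasgupta, 2005). Beygelzimer et al. (2016) note that one positive example removes this cost for intervals, and generalize the observation using an oracle that returns counterexamples on request. Bressan et al. (2022) combine labels with seed queries under a margin condition. Our exemplars are supplied once and are not chosen by the learner. Coleman et al. (2022) analyze nearest-neighbor search from seeds for halfspaces when a whole convex domain can be queried, whereas our pools are arbitrary finite sets. Dughmi et al. (2026) relate the search for a first positive, without exemplars, to a centered star number.

**Learning and generating from positive examples.** Choosing the smallest hypothesis that contains the positive examples is standard (Liu et al., 2002). Together with VC bounds, it shows that a sufficiently large multiple of $d$ exemplars suffices for our task. This is the best earlier general guarantee that we know of, and it does not locate the threshold or describe what happens there. Our use of smallest hypotheses resembles the monotone compression of Ben-David et al. (2019). Hanneke et al. (2026) study positive examples with membership queries, but require high recall without false positives, which can be impossible in VC dimension one. Producing a new positive is also the goal of language generation (Kleinberg and Mullainathan, 2024; Li et al., 2025), where the examples are adversarial and VC dimension does not characterize success.

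**Traces and secret sharing.** Our exact formula is an extremal number for forbidden traces, a subject developed by Frankl and Pach (1984) and Mubayi and Zhao (2007). Two of our hard pools adapt the secret sharing schemes of Shamir (1979) and Ito et al. (1987). Our single-label algorithm uses the low-crossing paths of Chazelle and Welzl (1989).

## 3 Search from several exemplars

> **Algorithm 1: Certificate search**
>
> **Input:** a pool $X$, a family $\mathcal H$ of VC dimension at most $d$, and exemplars $S$.
>
> 1. For every $R\subseteq S$ that has a certificate, take its fixed certificate $L_R$.
> 2. Label the points of $\bigl(\bigcup_R L_R\bigr)\setminus S$.
> 3. Return a positive point if one was found. Otherwise drop the class.

The pool $X$ has $n$ points, and $\mathcal H\subseteq2^X$ is a known family of *concepts* with VC dimension at most $d$, where $d\ge1$. The class is an unknown $h\in\mathcal H$ with $m$ members, so its frequency is $m/n$. The exemplars form a uniformly random $k$-subset $S$ of $h$, with $1\le k<m$. An algorithm sees $(X,\mathcal H,S)$ and asks whether each of at most $t$ points of $X\setminus S$ belongs to $h$. It *fails* if none does.

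Algorithms may be randomized and adaptive. Since every answer before the first success is negative, an algorithm amounts to a random list of at most $t$ points. The minimax failure probability is
$$
F(d,k,m,t)=\sup_{X,\mathcal H}\ \inf_{\text{algorithms}}\ \max_{h\in\mathcal H:\,|h|=m}\mathbb P[\text{failure}].
$$
The supremum includes pools of every size, so a bound on $F$ holds however rare the class is. None of our algorithms needs to know $m$.

**Certificates.** A *certificate* for $R\subseteq X$ is a set of at most $d+1$ points outside $R$ that meets every concept containing $R$. For each $R$ that has a certificate, fix one and call it $L_R$. For each $R$ contained in some concept, fix a smallest such concept $g_R$. Note that $|g_R|\le m$ whenever $R\subseteq h$.

**Lemma 1.** *For every $T\subseteq h$ of size $d+1$ there is $R\subsetneq T$ such that $T\setminus R$ is a certificate for $R$. In particular, $g_R$ meets $T\setminus R$.*

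*Proof.* Since $T$ is not shattered, some $R\subseteq T$ is not of the form $g\cap T$ with $g\in\mathcal H$. Since $h\cap T=T$, we have $R\ne T$. ∎

**Theorem 2.** *If $k\ge d+1$, then $S$ has a certificate except with probability at most $\binom md/\binom mk$. In particular,*
$$
F(d,d+1,m,d+1)\le\frac{d+1}{m-d}.
$$

*Proof.* Let $\mathcal G$ consist of the $k$-subsets of $h$ without a certificate. Take $S\in\mathcal G$ and any $T$ of size $d+1$. Since $T\setminus S$ is not a certificate for $S$, some concept $g$ has $g\cap T=S\cap T$. Hence $\mathcal G$ has VC dimension at most $d$. By Frankl and Pach (1984), a $k$-uniform family on $m$ points with VC dimension at most $d<k$ has at most $\binom md$ members. Finally, a certificate for $S$ contains a point of $h\setminus S$. ∎

**Stopping conditions.** Theorem 2 suggests labeling $L_S$ if it exists and dropping the class otherwise. This costs at most $d+1$ labels per candidate sense. A sense with no members besides its exemplars has no certificate, so it costs no labels.

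To bound the risk, suppose the corpus has $N$ i.i.d. points and a sense of probability $p>0$ has $d+1$ exemplars drawn independently from its conditional distribution. Add these to the corpus, keeping repeated points as separate elements, which does not increase the VC dimension. By exchangeability the exemplars are a uniform subset of the positives. We have $m=M+d+1$ with $M\sim\mathrm{Bin}(N,p)$, so the sense is dropped with probability at most
$$
\mathbb E\left[\frac{d+1}{M+1}\right]\le\frac{d+1}{(N+1)p}.
$$
Unlabeled data thus pays for the guarantee. By comparison, the regret bound of Hartford et al. grows with the inverse square of the gap between class frequencies and their threshold. Their bound needs neither a hypothesis family nor several random exemplars.

**The exact failure probability.** Say that a family $\mathcal G$ *traces a simplex* if there is a set $T$ of size $d+1$ such that every $d$-subset of $T$ equals $S\cap T$ for some $S\in\mathcal G$. Let $\mathrm{Tr}(m,k,d)$ be the largest size of a family of $k$-subsets of $[m]$ that traces no simplex.

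**Theorem 3.** *For all $d\ge1$, $1\le k<m$ and $t\ge(d+1)2^k$,*
$$
F(d,k,m,t)=\mathrm{Tr}(m,k,d)\Big/\binom mk .
$$
*Algorithm 1 attains this value, and the right side is a lower bound for every $t$.*

For $k<d$ the value is $1$. For $k=d$, the numerator is the Turán number $\mathrm{ex}(m,K^{(d)}_{d+1})$: the largest number of $d$-subsets of $[m]$ that do not include all $d$-subsets of any $(d+1)$-set. Its limiting density is denoted by $\pi_d$.

For $k>d$, adding $k-d$ common points to an extremal Turán family gives $\mathrm{Tr}(m,k,d)\ge\mathrm{ex}(m-k+d,K^{(d)}_{d+1})$. So for $d\ge2$ the failure bound of Theorem 2 is optimal within a factor $1/\pi_d+o(1)$, even against larger budgets.

**A single label.** When the class is large, essentially the same guarantee is possible on the first attempt.

**Theorem 4.** *We have $F(d,k,m,1)\le\mathrm{Tr}(m,k,d)/\binom mk+O_{d,k}\bigl(m^{-1/2^{d+1}}\bigr)$. Consequently, for every $t\ge1$,*
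$$
\lim_{m\to\infty}F(d,k,m,t)=\begin{cases}1&k<d,\\ \pi_d&k=d,\\ 0&k>d.\end{cases}
$$

The limiting success probability with $d$ exemplars is therefore $1-\pi_d$. For $d=2$ this is $1/2$, by Mantel's theorem. For $d=3$ it lies between $0.438$ and Turán's conjectured value $4/9$ (Razborov, 2010). For large $d$ it is $\Theta(1/d)$ (de Caen, 1983; Pikhurko, 2025).

**Budgets that grow with rarity.** To go below these failure probabilities, the budget must depend on the frequency. The next theorem determines how.

**Theorem 5.** *The following hold for families of VC dimension at most $d$.*

*(a) Let $k<d$ and let $q\ge m$ be prime. There is a pool whose concepts have size $m$ and frequency $\gamma=1/q$, on which every algorithm with $t$ labels has worst-case failure probability at least $1-t\gamma$.*

*(b) Let $k=d$ and $\gamma,\delta\in(0,1)$. There is an algorithm that uses at most $C_d\,\delta^{-2}\log(2/\delta)/\sqrt\gamma$ labels and fails with probability at most $\delta$ whenever $m\ge\max\{\gamma n,\,C_d/\delta\}$. Here $C_d$ depends only on $d$.*

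*(c) Let $k=d\ge2$, let $m$ be a sufficiently large multiple of $d$, and let $q>(d+1)m$ be prime. There is a pool whose concepts have size $m$ and frequency $\gamma=1/q^2$, on which every algorithm with $t$ labels has worst-case failure probability at least $(1-t\sqrt\gamma)/15$. For $d=2$, the denominator $15$ can be replaced by $2$.*

Uniform sampling matches (a) up to constants. The algorithm in (b) guesses the missing $(d+1)$st exemplar from the pool, and uses one real exemplar to filter the guesses. If few guesses pass the filter, the good ones have become much more common. If many pass for a substantial part of the class, then the unfiltered guesses already cover that part well. Balancing the two cases gives the square root.

For $d=k=2$ the results are especially simple. One label achieves success probability $1/2-o(1)$, no budget of $o(1/\sqrt\gamma)$ asymptotically improves on this, and $O(1/\sqrt\gamma)$ labels achieve any fixed probability below one. Theorems 3–5 are proved in the appendix.

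## 4 Linear classifiers

Hartford et al. separate two senses of each word with a linear classifier on embeddings. We now take $X\subset\mathbb R^D$ and let $\mathcal H$ consist of its intersections with closed halfspaces. This family needs fewer exemplars than the worst family of the same VC dimension.

**Search by linear programming.** Look for a point in $\mathrm{conv}(S)\cap\mathrm{conv}(X\setminus S)$. If there is one, use Carathéodory's theorem to write it as a convex combination of at most $D+1$ points of $X\setminus S$, and label those points. For rational inputs this takes polynomial time.

**Theorem 6.** *If $k>D/2$, this rule fails with probability $O_{D,k}(m^{\lfloor D/2\rfloor-k})$ on every pool. If $k\le(D-2)/3$, then for all $m>k$, $t\ge1$ and $\eta>0$ there is a pool on which every algorithm with $t$ labels fails with probability at least $1-\eta$ for some class of size $m$.*

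So the number of exemplars needed for a guarantee independent of rarity lies between $\lfloor(D+1)/3\rfloor$ and $\lfloor D/2\rfloor+1$. A single exemplar gives no such guarantee once $D\ge5$. The proof is in the appendix.

**Comparison with search by distance.** EGAL's Boltzmann sampler draws a point with probability decreasing in its distance from an exemplar, and repeated draws are free. Additional exemplars do not give this sampler the guarantee above.

Place positives at $(3i,0)$ for $i\in[m]$, and negatives at $(3i\pm1,-j/r)$ for $i\in[m]$ and $j\in[r]$. The class is a halfplane of frequency $\gamma=1/(2r+1)$. Sample from any fixed mixture of Boltzmann distributions centered at the exemplars, with any temperatures. Let $w_i$ be the probability of a non-exemplar positive $(3i,0)$, and let $W=\sum_iw_i$.

If this positive is at distance $\ell\ge3$ from an exemplar, one point of each pair $(3i\pm1,-j/r)$ is at squared distance at most $(\ell-1)^2+1\le\ell^2$. Each such pair therefore has total probability at least $w_i$. One of its points is drawn before any new positive with probability at least $w_i/(w_i+W)\ge w_i/(2W)$. Summing over $i$ and $j$, the expected number of distinct labels is at least $r/2=(1/\gamma-1)/4$. On the same pool, the linear program succeeds with probability $1-O(1/m)$ using two exemplars and at most three labels.

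## 5 Conclusions

The VC dimension is the exact worst-case threshold for the number of exemplars in guided search. At the threshold, bounded budgets are governed by Turán's problem and high confidence costs $\Theta(1/\sqrt\gamma)$ labels. These results assume noiseless labels and randomly drawn exemplars, which dictionary sentences only approximate. The algorithms for general families need not be computationally efficient. For halfspaces we have not closed the gap between $D/3$ and $D/2$.

## Broader Impact

This work is theoretical. Cheaper search can help collect data for underrepresented usages and groups. It can also make it easier to find members of a sensitive group from a few known examples, and our bounds show that rarity alone does not prevent this.

## A Appendix

### A.1 Analysis

Our lower bounds for general families share one construction. Let $\phi_i:V\to V_i$, for $i\in[m]$, be linear maps between finite vector spaces over $\mathbb F_q$. Define
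$$
X=\{(i,y):i\in[m],\ y\in V_i\},\qquad h_v=\{(i,\phi_i(v)):i\in[m]\},\qquad\mathcal H=\{h_v:v\in V\}.
$$
Call $I\subsetneq[m]$ *hiding* if there is $w\in V$ such that $\phi_i(w)=0$ exactly when $i\in I$.

**Lemma 7.** *(i) Suppose every $T\subseteq[m]$ of size $d+1$ has an index $i$ such that $\phi_i(v)$ is determined by $(\phi_j(v))_{j\in T\setminus\{i\}}$. Then $\mathcal H$ has VC dimension at most $d$.*

*(ii) Suppose a fraction $\rho$ of the $k$-subsets of $[m]$ are hiding. For uniformly random $v$, every algorithm with $t$ labels fails on $h_v$ with probability at least $\rho(1-t/q)$.*

*Proof.* (i) A shattered set of $d+1$ points lies in one concept, so its indices are distinct. By assumption, every concept containing a certain $d$ of these points contains the last, a contradiction.

(ii) The index set $I$ of the exemplars is uniform and independent of $v$. Condition on a hiding $I$, with witness $w$, on the coset $v+\mathbb F_qw$, and on the algorithm's randomness. This fixes the exemplars and the list of points to label, while $v$ remains uniform over $q$ values. A listed point with index in $I$ is never positive, because it is not an exemplar. Any other listed point is positive for at most one of the $q$ values. The conditional success probability is thus at most $t/q$. ∎

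We also use the following known result. It is the spanning path theorem of Chazelle and Welzl (1989), in the form obtained from the packing bound of Haussler (1995), together with Assouad's (1983) bound of $2^{d+1}$ on the dual VC dimension.

**Lemma 8.** *If $\mathcal H$ has VC dimension at most $d$, every $Y\subseteq X$ has a linear order in which each concept separates $O_d(|Y|^{1-1/2^{d+1}})$ consecutive pairs. A concept separates a pair if it contains exactly one of its points.*

### A.2 Proof of Theorem 3

*Upper bound.* Algorithm 1 uses at most $(d+1)2^k$ labels. Let $\mathcal G$ consist of the $k$-subsets of $h$ on which it fails. Suppose that $\mathcal G$ traces a simplex on $T\subseteq h$, and choose $S_x\in\mathcal G$ with $S_x\cap T=T\setminus\{x\}$ for each $x\in T$. Take $R_0\subsetneq T$ from Lemma 1 and set
$$
R=\bigcap_{x\in T\setminus R_0}S_x .
$$
Then $R\cap T=R_0$. The set $T\setminus R_0$ is disjoint from $R$ and meets every concept containing $R$, so $R$ has a certificate. Since $R\subseteq h$, the fixed certificate $L_R$ contains some $z\in h\setminus R$. There is then an $x\in T\setminus R_0$ with $z\notin S_x$. As $R\subseteq S_x$, the algorithm labels $z$ when given $S_x$, contradicting $S_x\in\mathcal G$. Hence $|\mathcal G|\le\mathrm{Tr}(m,k,d)$.

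*Lower bound.* Let $\mathcal G$ attain $\mathrm{Tr}(m,k,d)$. As in the scheme of Ito et al., take $V=\mathbb F_q^{\mathcal G}$ and
$$
\phi_i(v)=(v_I:I\in\mathcal G,\ i\notin I).
$$
Each $I\in\mathcal G$ is hiding, with its coordinate vector as witness.

Let $T\subseteq[m]$ have size $d+1$. Since $\mathcal G$ traces no simplex, there is $i\in T$ such that no $I\in\mathcal G$ has $I\cap T=T\setminus\{i\}$. Every $I\in\mathcal G$ that omits $i$ therefore omits another $j\in T$. So each coordinate of $\phi_i(v)$ also occurs in some $\phi_j(v)$ with $j\in T\setminus\{i\}$. Lemma 7 gives $F\ge(1-t/q)|\mathcal G|/\binom mk$, and we let $q\to\infty$. ∎

### A.3 Proof of Theorem 4

The inequality is trivial for $k<d$, so assume $k\ge d$. For each $R$, fix an order on $g_R$ as in Lemma 8. A *link* in $S$ is a pair $(R,x)$ with $R\subset S$ and $x\in(S\setminus R)\cap g_R$. The algorithm is:

1. If $S$ has a link $(R,x)$, choose one and label the successor of $x$ in $g_R$, provided it exists and is not an exemplar.
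2. If $S$ has no link but has a one-point certificate, label that point.
3. If $S$ has neither, give up.

*Failure in step 1.* List the exemplars in random order and fix the positions occupied by $R$ and $x$. There are at most $k2^k$ choices. Condition on all exemplars other than $x$. Then $g_R$ is fixed and has at most $m$ points, while $x$ is uniform over $m-k+1$ points of $h$.

A link fails only if $x$ is last in $g_R$, immediately precedes another exemplar, or is separated from its successor by $h$. At most $k+O_d(m^{1-1/2^{d+1}})$ values of $x$ do this. By a union bound, a failing link exists with probability $O_{d,k}(m^{-1/2^{d+1}})$.

*Failure in the other steps.* Step 2 never fails. If $k>d$, Lemma 1 applied to $d+1$ exemplars produces a link, so step 3 is never reached.

If $k=d$, take any $T\subseteq h$ of size $d+1$ and the set $R$ from Lemma 1. If $|R|=d$, then $R$ has a one-point certificate. Otherwise choose $x\in g_R\cap(T\setminus R)$. Any $d$-subset of $T$ containing $R\cup\{x\}$ then has a link. In both cases the algorithm does not give up on some $d$-subset of $T$. It therefore gives up on at most $\mathrm{ex}(m,K^{(d)}_{d+1})$ subsets of $h$.

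The limits follow from these bounds, monotonicity in $t$, and the lower bound of Theorem 3. ∎

### A.4 Proof of Theorem 5

**Part (a).** Let $V$ be the polynomials over $\mathbb F_q$ of degree less than $d$, and let $\phi_i(f)=f(i)$. The pool has $mq$ points. Any $d$ values determine $f$. Every $k$-set $I$ is hiding, with witness $\prod_{i\in I}(x-i)$. Now apply Lemma 7.

**Part (b).** Put $\varepsilon=\delta/((2d+1)2^{d+2})$, and take $C_d$ large enough that $\varepsilon m\ge2d$. Write $U+y$ for $U\cup\{y\}$. For a scale $s$, define
$$
Y_s(U)=\{y\in X:g_{U+y}\text{ exists and }|g_{U+y}|\le s\},\qquad Y_s(U,b)=\{y\in Y_s(U):b\in g_{U+y}\}.
$$
The algorithm uses the following samplers, skipping any that would draw from an empty set.

1. For each $U\subseteq S$: draw a uniform point of $g_U$.
2. For each $U\subseteq S$: draw $y$ uniformly from $Y_s(U)$, and then a uniform point of $g_{U+y}$.
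3. For each $U\subset S$ and $b\in S\setminus U$: draw $y$ uniformly from $Y_s(U,b)$, and then a uniform point of $g_{U+y}$.

For every scale $s=n/2^j\ge\gamma n$ with integer $j\ge0$, it runs each sampler $\lceil4\varepsilon^{-2}\ln(2/\delta)\sqrt{n/s}\,\rceil$ times independently, and labels the outputs outside $S$. Since $\sum_s\sqrt{n/s}\le4/\sqrt\gamma$, the budget is as claimed.

Fix the scale with $m\le s<2m$. For $U\subseteq h$ we have $h\subseteq Y_s(U)$. We use three definitions, for $R,U\subseteq h$ and $b\in h$.

- The set $R$ is *rich* if $|g_R\cap h|\ge\varepsilon m$.
- The pair $(U,b)$ is *useful* if $W(U,b)=\{y\in h:U+y\text{ is rich and }b\in g_{U+y}\}$ has at least $\varepsilon m$ points.
- The point $b$ is *$U$-heavy* if $|Y_s(U,b)|>\sqrt{ns}$.

If $R$ is rich, a uniform point of $g_R$ lies in $h\setminus S$ with probability at least $(\varepsilon m-d)/m\ge\varepsilon/2$. Call $S$ *good* if one of the following holds.

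- *Some $U\subseteq S$ is rich.* Then sampler 1 succeeds with probability at least $\varepsilon/2$.
- *For some $U\subseteq S$, at least $\varepsilon m$ points of $h$ are $U$-heavy.* Sampler 2 outputs each heavy point with probability at least $\sqrt{ns}/(ns)$. At least $\varepsilon m/2$ of these points lie outside $S$, so it succeeds with probability at least $(\varepsilon/4)\sqrt{s/n}$.
- *For some $U\subset S$ and $b\in S\setminus U$, the pair $(U,b)$ is useful and $b$ is not $U$-heavy.* Sampler 3 draws $y\in W(U,b)$ with probability at least $\varepsilon m/\sqrt{ns}$, so it succeeds with probability at least $(\varepsilon^2/4)\sqrt{s/n}$.

Given a good $S$, the algorithm thus fails with probability at most $\delta/2$.

It remains to show that $S$ is good with probability at least $1-\delta/2$. List $S$ in random order, append a uniform $y\in h\setminus S$, and put $T=S+y$. Given the other entries, each entry is uniform over $m-d\ge m/2$ points. For each choice of positions, consider these events.

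- (E1) A set $R\subset T$ is not rich, and an entry $z\in T\setminus R$ lies in $g_R$.
- (E2) A pair with $U\subset S$ and $b\in S\setminus U$ is not useful, and $y\in W(U,b)$.
- (E3) For $U\subset S$, fewer than $\varepsilon m$ points of $h$ are $U$-heavy, and an entry $b\in S\setminus U$ is one of them.

Each event has probability at most $2\varepsilon$, by conditioning on every entry except $z$, $y$ or $b$ respectively. There are $(d+1)2^d$ events of the first kind and $d2^{d-1}$ of each other kind. With probability at least $1-\delta/2$, none occurs.

Suppose none occurs. Lemma 1 gives $R\subsetneq T$ and $z\in g_R\cap(T\setminus R)$. Since (E1) does not occur, $R$ is rich. If $y\notin R$, then $R\subseteq S$ and $S$ is good. Otherwise write $R=U+y$ with $U\subset S$, and put $b=z\in S\setminus U$. Then $y\in W(U,b)$, so $(U,b)$ is useful because (E2) does not occur. Because (E3) does not occur, either $b$ is not $U$-heavy or at least $\varepsilon m$ points of $h$ are. In both cases $S$ is good.

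**Part (c).** Let $V$ consist of pairs $v=(f_1,f_2)$ of polynomials over $\mathbb F_q$ of degree less than $d$. Write $f[j]$ for the coefficient of $x^j$, and set
$$
\tau(f)=(f[d-1],f[d-2]),\qquad u_i(f)=f[d-2]+(dm+i)f[d-1].
$$
Assign $m/d$ indices to type A, another $m/d$ to type B, and the rest to type C. Define maps into $\mathbb F_q^2$ by
$$
\phi_i(v)=\begin{cases}(u_i(f_1),u_i(f_2))&i\text{ of type A},\\ \tau(f_1+if_2)&i\text{ of type B},\\ (f_1(i),f_2(i))&i\text{ of type C}.\end{cases}
$$
The pool has $mq^2$ points. Two values of type A, or two of type B, determine $\tau(f_1)$ and $\tau(f_2)$, and hence all values of both types.

We check Lemma 7(i) for a set of $d+1$ indices.

- *At least three have type A or B.* Two of these have the same type, and they determine a third.
- *At least $d$ have type C.* Any $d$ of them determine $v$.
- *Exactly $d-1$ have type C, and some index $a$ has type A.* A polynomial of degree less than $d$ that vanishes at the type C indices $c_j$ equals $\lambda\prod_j(x-c_j)$. Its $u_a$-value is $\lambda(dm+a-\sum_jc_j)$. The second factor lies strictly between $0$ and $q$, so these $d$ values determine $v$.
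- *Exactly $d-1$ have type C, and two have type B.* The type B values determine the top two coefficients of $f_1$ and $f_2$. Together with $d-2$ of the type C values, they determine $v$.

Thus the VC dimension is at most $d$.

Now let $I$ consist of an index $a$ of type A, an index $b$ of type B, and indices $c_1,\dots,c_{d-2}$ of type C. Put $z=dm+a-\sum_jc_j$, so that $m<z<q$, and let
$$
p(x)=(x-z)\prod_{j=1}^{d-2}(x-c_j),\qquad w=(-bp,\ p).
$$
The polynomial $p$ is monic of degree $d-1$, with $p[d-2]=-(dm+a)$. Hence $\phi_i(w)$ equals $(i-a)(-b,1)$ for type A, $(i-b)\tau(p)$ for type B, and $p(i)(-b,1)$ for type C. It vanishes exactly on $I$, so $I$ is hiding.

For $d=2$ these sets form a fraction $(m/2)^2/\binom m2>1/2$ of all pairs. For $d\ge3$, as $m\to\infty$, their fraction tends to
$$
(1-1/d)(1-2/d)^{d-2}\ge e^{-2}/2>1/15 .
$$
Lemma 7(ii), with $1/q=\sqrt\gamma$, completes the proof. ∎

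### A.5 Proof of Theorem 6

*Upper bound.* Suppose the two convex hulls meet. The target halfspace contains $S$, so it contains the common point. Its complement is convex, so it also contains one of the labeled points.

If the hulls are disjoint, a hyperplane strictly separates $S$ from $h\setminus S$. By Clarkson and Shor (1989), $m$ points in $\mathbb R^D$ have $O_{D,k}(m^{\lfloor D/2\rfloor})$ subsets of size $k$ that can be separated in this way. General position is unnecessary, since strict separation survives small perturbations. Dividing by $\binom mk$ gives the bound.

*Lower bound.* Let $\mathcal P$ be the polynomials $\sum_{j=0}^ka_jx^j$ with all $a_j\in[M]$. Take the pool $\{(i,f(i)):i\in[m],\ f\in\mathcal P\}$ and apply the standard linearization
$$
(i,y)\mapsto(y^2,\ y,yi,\dots,yi^k,\ i,i^2,\dots,i^{2k})\in\mathbb R^{3k+2}\subseteq\mathbb R^D .
$$
The expression $(y-f(i))^2$ is affine in these coordinates. The halfspace on which it is nonpositive contains exactly the $m$ pool points on the graph of $f$.

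Choose $f$ uniformly from $\mathcal P$. Let $I$ be the exemplar indices and put $p_I=\prod_{i\in I}(x-i)$. The coefficients of $p_I$ have absolute value at most $B=(m+1)^k$. Fix an integer $r\ge1$. With probability at least $1-2(k+1)rB/M$, all of $f+p_I,\dots,f+rp_I$ belong to $\mathcal P$, and then at least $r$ polynomials fit the exemplars.

Given the exemplars, $f$ is uniform over the polynomials in $\mathcal P$ that fit them. Any other pool point lies on at most one of these, since $k+1$ values determine a polynomial of degree at most $k$. Every algorithm therefore succeeds with probability at most $t/r+2(k+1)rB/M$. Choosing $r$ and then $M$ large makes this less than $\eta$. ∎
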